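# Deadline Planning with Gamma, Weibull or Normal Action Durations Needs Only Finitely Many Policy Switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that works against a deadline changes its choice of action as time runs out. Analytical planners such as CPH store the times of these changes as breakpoints. They obtain finitely many breakpoints by altering the duration distributions and stopping value iteration early. We ask whether the original problem has finitely many. For exponential durations this has been known since 1968. We prove it for every finite Markov decision process whose duration densities are *piecewise gamma-like*, a class that includes gamma and Weibull densities of any shape, truncated Normal densities and uniform densities. If the densities are analytic on the closed planning interval, we also bound the number of switches, non-explicitly, by a constant that is independent of the rewards and transition probabilities. The main tool is a unique continuation lemma for Volterra equations with singular kernels. As a consequence, in each fixed problem with piecewise gamma-like densities, acting greedily on $\epsilon$-accurate values loses only $O(\epsilon^{1+\kappa})$ from a fixed start, for some $\kappa>0$.

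## 1 Introduction

Rovers, delivery vehicles and repair crews execute actions of uncertain duration before a deadline. Their policies are naturally written as tables that assign an action to each state and each interval of remaining time. Planners produce such tables by working with special duration distributions: discrete ones [Boyan and Littman, 2000], piecewise constant ones [Li and Littman, 2005] or, in CPH, phase-type ones [Marecki *et al.*, 2007]. CPH is evaluated on Weibull and Normal durations, which it first replaces by phase-type approximations. Its authors note that the number of breakpoints can grow exponentially during value iteration. The finiteness of its output therefore says nothing about the problem that was posed. Is an exactly optimal policy for the original durations a finite table at all?

For exponential durations it is [Miller, 1968]. Rabe and Schewe [2011] extend this to games and cover agents that commit to an action on entering a state, and Majumdar *et al.* [2020] build a conditional decision procedure on it. Phase-type durations reduce to the exponential case by adding the phases to the state. Sussmann [1982] and Shen [2014] give uniform bounds on switching for piecewise analytic and piecewise affine differential equations. All of these results rely on a finite-dimensional differential equation. With Normal or Weibull durations, the values instead satisfy an integral equation that remembers their whole past. Optimal policies exist in this semi-Markov setting [Huang and Guo, 2011], but we know of no theorem that keeps their switches from accumulating. The same equation governs routing for on-time arrival [Fan *et al.*, 2005].

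We show that switches do not accumulate for a broad class of durations, and we bound their number uniformly for analytic densities. The hard case combines cycles with densities that behave like a fractional power of $t$ at zero. There the equation cannot be solved backward from a suspected accumulation point. We use unique continuation instead, following the scheme of Carleman [1939] and Hartman and Wintner [1953] for elliptic equations. The idea of estimating the Taylor remainder of a kernel uniformly in its order comes from Sawyer [1984]; see [Seo, 2014] for fractional operators.

## 2 The Planning Problem

We use the model of [Marecki *et al.*, 2007]. There is a finite set $S$ of states, each with a finite nonempty set $A(s)$ of actions. Action $a\in A(s)$ cannot be interrupted, and its duration has density $p_{s,a}$ and distribution function $F_{s,a}$. If it ends before the deadline, the agent moves to $s'$ with probability $P(s'|s,a)$ and collects a nonnegative reward with mean $r(s,a)$. A terminal state is given a reward-free self-loop with exponential duration. Cycles are allowed, as when a rover retries a failed drilling.

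Let $t\in[0,\Delta]$ be the time-to-deadline and $*$ convolution on $[0,t]$. The optimal values satisfy

$$Q(s,a)=r(s,a)F_{s,a}+\sum_{s'}P(s'|s,a)\,p_{s,a}*V(s'),\qquad V(s)=\max_a Q(s,a).\tag{1}$$

Choose $\mu$ with $\int_0^\Delta e^{-\mu t}p_{s,a}(t)\,dt\le 1/4$ for all $s,a$. The Bellman update is then a contraction for the norm $\sup_t e^{-\mu t}|V(t)|$. Hence (1) has exactly one bounded solution on each interval $[0,T]$, and this solution is continuous and nondecreasing. Throughout, $|\cdot|$ is the maximum norm or the matrix norm that it induces.

A *rule* $\pi$ selects one action per state. It is *optimal at* $t$ if $Q(s,\pi(s))(t)=V(s)(t)$ for all $s$. A policy with $m$ *switches* cuts $[0,\Delta]$ into $m+1$ intervals and uses one rule on each.

**Definition.** A function on $(0,T]$ is *gamma-like* if it is real-analytic on $(0,T]$ and, for small $t$, equals an absolutely convergent series

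$$\sum_{\gamma\in G}c_\gamma t^{\gamma-1},$$

where $G$ is an additive semigroup generated by finitely many positive reals. A function on $(0,\Delta]$ is *piecewise gamma-like* if it is a finite sum of terms $1_{t>b}\,\varphi(t-b)$, with $0\le b<\Delta$ and $\varphi$ gamma-like on $(0,\Delta-b]$.

The class contains gamma, Weibull and log-logistic densities with any real shape parameters. It also contains truncated Normal, Pareto, uniform, triangular, histogram and phase-type densities, all shifts and finite mixtures of these, and the piecewise gamma functions of CPH. It does not contain the lognormal density.

## 3 General Approach

Our results are the following.

**Theorem 1.** *If all duration densities are piecewise gamma-like, then there is an optimal policy with finitely many switches, and $V$ and $Q$ are piecewise gamma-like.*

**Theorem 2.** *Fix $S$, the sets $A(s)$, the deadline $\Delta$, and duration densities that extend holomorphically to a neighborhood of $[0,\Delta]$. There is a number $N$ such that, for all transition probabilities and rewards, some optimal policy has at most $N$ switches.*

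Theorem 2 covers the three duration distributions in the experiments of [Marecki *et al.*, 2007], with the Normal distribution conditioned to be positive. It is proved in the appendix.

Both proofs compare the optimal values with those of a single rule. Write the first half of (1) as $Q=f+K*V$, where $f$ has entries $r(s,a)F_{s,a}$ and $K$ has entries $P(s'|s,a)p_{s,a}$. Let $E_\pi$ be the matrix that selects the entry $(s,\pi(s))$ for each state $s$. Define

$$Q^\pi=\sum_{n\ge0}(KE_\pi)^{*n}*f,\qquad W_\pi=\sum_{n\ge0}(KE_\pi)^{*n}*K,$$

where the zeroth convolution power is the identity. The entries of $W_\pi$ are nonnegative. Summing the Neumann series shows that, for bounded $X$ and $g$,

$$X=f+K*(E_\pi X+g)\iff X=Q^\pi+W_\pi*g.\tag{2}$$

In particular, the *regret* $g^\pi=V-E_\pi Q\ge0$ satisfies

$$Q=Q^\pi+W_\pi*g^\pi.\tag{3}$$

Call a time $T$ *good* if $[0,T]$ can be cut into finitely many intervals, on each of which one rule is optimal. Time $0$ is good. We prove Theorem 1 in three steps. First, the values are piecewise gamma-like up to any good time. Second, every good time below $\Delta$ is followed by a larger one. Third, the supremum of the good times is good.

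## 4 Finite Switching: Step 1

**Lemma 1.**

*(a) Piecewise gamma-like functions are closed under linear combinations, convolution and multiplication by $1_{t\le\tau}$. If $M$ is a square matrix of such functions, then so is $\sum_{n\ge1}M^{*n}$.*

*(b) Just before any $\tau\in(0,\Delta]$, such a function agrees with a function that is holomorphic near $\tau$. Just after any $\tau\in[0,\Delta)$, it either vanishes or is asymptotic to $c(t-\tau)^{\gamma-1}$ for some $c\ne0$ and $\gamma>0$.*

*Proof.* We may use one semigroup $G\ni1$ for all functions involved. It has finitely many elements below any bound. Let $\beta$ be its least element.

Near $\tau$, terms with shift $b<\tau$ are analytic and terms with $b>\tau$ vanish. Terms with $b=\tau$ vanish on the left and are given by their series on the right. This proves (b). It also shows that $1_{t>\tau}$ times any term is again a shifted gamma-like function, which gives closure under truncation.

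A gamma-like function $\varphi$ on $(0,T]$ extends holomorphically to a thin sector $|\arg z|<\eta$, $0<|z|<T+\eta$, with $|\varphi(z)|\le C|z|^{\beta-1}$. The formula

$$(\varphi_1*\varphi_2)(z)=z\int_0^1\varphi_1(vz)\,\varphi_2((1-v)z)\,dv\tag{4}$$

shows that convolutions are holomorphic in the same sector. An $n$-fold convolution is bounded by $(C\Gamma(\beta))^n|z|^{n\beta-1}/\Gamma(n\beta)$, so Neumann series converge there locally uniformly.

To control the expansions at zero, put $\|\varphi\|_\rho=\sum|c_\gamma|\rho^\gamma$. We have $t^{\gamma-1}*t^{\gamma'-1}=B(\gamma,\gamma')\,t^{\gamma+\gamma'-1}$, and the beta function satisfies $B(\gamma,\gamma')\le B(\beta,\beta)$. Hence

$$\|\varphi_1*\varphi_2\|_\rho\le B(\beta,\beta)\,\|\varphi_1\|_\rho\|\varphi_2\|_\rho .$$

Since $\|\varphi\|_\rho\to0$ as $\rho\to0$, Neumann series also converge in this norm for small $\rho$. The same estimates hold for matrices. This proves the remaining claims of (a) for unshifted functions.

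Shifts add under convolution. For the Neumann series, write $M=M_0+M_1$, where $M_0$ is gamma-like and $M_1$ vanishes on some $(0,b]$. With $Z=\sum_{n\ge0}M_0^{*n}$,

$$\sum_{n\ge0}M^{*n}=\sum_{m\ge0}(Z*M_1)^{*m}*Z,$$

and the terms with $m>\Delta/b$ vanish on $(0,\Delta]$. ∎

Thus $Q^\pi$ and $W_\pi$ are piecewise gamma-like. If $\pi$ is optimal on $[t_i,t_{i+1}]$, then $g^\pi$ vanishes there. On that interval, (3) gives

$$Q=Q^\pi+W_\pi*(1_{t\le t_i}\,g^\pi),\qquad V=E_\pi Q.\tag{5}$$

By induction over the intervals, $1_{t\le T}Q$ and $1_{t\le T}V$ are piecewise gamma-like for every good time $T$.

## 5 Finite Switching: Step 2

We apply policy improvement [Howard, 1960] to the behavior of functions just after a good time.

**Lemma 2.** *If $\tau<\Delta$ is good, then one rule is optimal on some interval $[\tau,\tau+\delta]$ with $\delta>0$.*

*Proof.* For each rule $\pi$, define

$$\hat Q^\pi=Q^\pi+W_\pi*(1_{t\le\tau}\,g^\pi),\qquad \hat V^\pi=E_\pi\hat Q^\pi+1_{t\le\tau}\,g^\pi .$$

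These functions are piecewise gamma-like by Step 1. They agree with $Q$ and $V$ up to $\tau$ by (3), and $\hat Q^\pi=f+K*\hat V^\pi$ by (2). By Lemma 1(b), any two piecewise gamma-like functions are equal or strictly ordered just after $\tau$. We can therefore choose a rule $\pi$ that maximizes $\sum_s\hat V^\pi(s)$ just after $\tau$.

Suppose that $\hat Q^\pi(s,a)>\hat V^\pi(s)$ just after $\tau$, for some $s$ and $a$. Let $\pi'$ select $a$ in $s$ and agree with $\pi$ elsewhere. The function $\hat g=\hat V^\pi-E_{\pi'}\hat Q^\pi$ equals $g^{\pi'}$ up to $\tau$. Just after $\tau$, it is negative in state $s$ and zero in the other states. Applying (2) with rule $\pi'$ gives, just after $\tau$,

$$\hat Q^\pi-\hat Q^{\pi'}=W_{\pi'}*(1_{t>\tau}\,\hat g)\le0 .$$

Hence $\hat V^\pi=E_{\pi'}\hat Q^\pi+\hat g\le\hat V^{\pi'}+\hat g$ there, which contradicts the choice of $\pi$.

So $\hat V^\pi$ solves (1) on some interval $[0,\tau+\delta]$. It equals $V$ there by uniqueness. ∎

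## 6 Finite Switching: Step 3

It remains to exclude infinitely many switches just before some time $\tau$. In the following lemma, $x$ plays the role of $\tau-t$. The integral runs over $u>x$, so the equation does not determine $y$ from its behavior at $x=0$ in the manner of an initial value problem.

**Lemma 3.** *Let $1/\beta\ge2$ be an integer. Let the matrix function $k$ be holomorphic near each point $z\neq0$ of the disc $|z-\delta|\le\delta$, with $|k(z)|\le C|z|^{\beta-1}$ on that disc. Let $y$ and $g$ be bounded measurable vector functions on $(0,\delta]$ with $|g|\le|y|$. Suppose that, for all small $x>0$,*

$$y(x)=H(x)+\int_x^\delta k(u-x)g(u)\,du,\tag{6}$$

*where $H$ is holomorphic near $0$. Then either $y(x)=0$ for all small $x$, or $y(x)=cx^j+o(x^j)$ for some integer $j\ge0$ and vector $c\ne0$.*

*Proof.* We proceed in three stages. No constant depends on the order $n$ used below.

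**Stage 1: Expand the kernel.** Fix $u\in(0,\delta]$ and $x>0$ with $x\ne u$, and put $w=u-x$. Integrate $k(z)/(2\pi i(z-w))$ around the circle $|z-u|=u$. The circle passes through $0$, but Cauchy's formula applies because $\beta>0$. The result is $k(u-x)$ if $x<u$ and $0$ if $x>u$. Expanding $1/(z-w)=1/((z-u)+x)$ in powers of $x$ gives

$$1_{u>x}\,k(u-x)=\sum_{j=0}^n(-x)^jk_j(u)+e_n(x,u),$$

where

$$k_j(u)=\frac1{2\pi i}\oint\frac{k(z)\,dz}{(z-u)^{j+1}},\qquad e_n(x,u)=\frac1{2\pi i}\oint\Big(\frac{-x}{z-u}\Big)^{n+1}\frac{k(z)\,dz}{z-w}.$$

The first integral satisfies $|k_j(u)|\le C'u^{\beta-1-j}$.

On the circle, $|z-w|^2=|z|^2x/u+w^2$. If $x\ge u/2$, this is at least $|z|^2/2+w^2$. If $x<u/2$, then $w\ge|z|/4$. In both cases $|z-w|\ge(|z|+|w|)/5$. Also, $|z|$ is comparable to the arc length $\ell$ from $0$ to $z$. Therefore

$$|e_n(x,u)|\le C'\Big(\frac xu\Big)^{n+1}\int_0^{\pi u}\frac{\ell^{\beta-1}\,d\ell}{\ell+|w|}\le C''\Big(\frac xu\Big)^{n+1}\min\Big(|w|^{\beta-1},\frac{u^\beta}{|w|}\Big).\tag{7}$$

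**Stage 2: Raise the order of vanishing.** Let $\gamma$ range over $-\beta/2,\ \beta/2,\ 3\beta/2,\dots$. Then $\gamma+\beta$ is never an integer. Put $n=\lfloor\gamma+\beta\rfloor$ and

$$M_\gamma=\sup_{0<x\le\delta}|y(x)|/x^\gamma .$$

Assume that $M_\gamma<\infty$, which holds for the first value of $\gamma$. The integrals $\int_0^\delta k_jg$ converge for $j\le n$, since $n<\gamma+\beta$. Substituting $u=x\sigma$ and using (7),

$$\int_0^\delta|e_n(x,u)g(u)|\,du\le C''M_\gamma x^{\gamma+\beta}\int_0^\infty\sigma^{\gamma-n-1}\min\Big(|\sigma-1|^{\beta-1},\frac{\sigma^\beta}{|\sigma-1|}\Big)d\sigma .$$

The last integral converges because $n<\gamma+\beta<n+1$. It depends only on $\gamma-n$, which takes finitely many values.

Choose $x_1\le\delta$ such that (6) holds on $(0,x_1]$ and $H$ is holomorphic and bounded by some $C_H$ on $|x|\le2x_1$. By Cauchy's estimates, $H$ differs from its Taylor polynomial of degree $n$ by at most $C_H(x/x_1)^{n+1}$ on $(0,x_1]$. So there is a vector polynomial $q_\gamma$ of degree at most $n$ with

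$$|y(x)-q_\gamma(x)|\le C_H(x/x_1)^{n+1}+C_1M_\gamma x^{\gamma+\beta}\qquad(0<x\le x_1),\tag{8}$$

where $C_1$ is independent of $\gamma$.

If $q_\gamma\ne0$, its lowest term gives the second alternative of the lemma. If $q_\gamma=0$, then $M_{\gamma+\beta}<\infty$ and we repeat the argument.

**Stage 3: Treat vanishing of infinite order.** In the remaining case, $M_\gamma<\infty$ and $q_\gamma=0$ for every $\gamma$. Choose $x_0\le x_1$ with $C_1x_0^\beta\le1/2$, and let $\gamma>0$. For $x\le x_0$, inequality (8) gives

$$|y(x)|/x^\gamma\le C_Hx_0^{-\gamma}+M_\gamma/2 .$$

For $x>x_0$, the same ratio is at most $x_0^{-\gamma}\sup|y|$. Hence

$$M_\gamma\le2\,(C_H+\sup|y|)\,x_0^{-\gamma}.$$

Letting $\gamma\to\infty$ in $|y(x)|\le M_\gamma x^\gamma$ shows that $y=0$ on $(0,x_0)$. ∎

*Proof of Theorem 1.* Let $\tau$ be the supremum of the good times. Then $\tau>0$ by Lemma 2, and every time below $\tau$ is good.

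Let $A_0(s)$ be the set of actions that are optimal in $s$ at times arbitrarily close to $\tau$ from below. Choose a rule $\pi$ with $\pi(s)\in A_0(s)$, and let $y$ be the vector with components

$$y_{s,a}=Q(s,a)-Q(s,\pi(s)),\qquad s\in S,\ a\in A_0(s).\tag{9}$$

For small $\delta>0$, only actions in $A_0(s)$ are optimal on $[\tau-\delta,\tau)$. On this interval $g^\pi(s)=\max_{a\in A_0(s)}y_{s,a}$, so $|g^\pi|\le|y|$.

Subtracting rows of (3) gives $y=h+k*g^\pi$, with $h$ and $k$ piecewise gamma-like. Decrease $\delta$ until $k$ equals its series at zero on $(0,3\delta]$. That series extends $k$ to the disc of Lemma 3, with the required bound for some $\beta$. For $t\in[\tau-\delta,\tau)$,

$$y(t)=\big[h+k*(1_{t\le\tau-\delta}\,g^\pi)\big](t)+\int_{\tau-\delta}^tk(t-v)g^\pi(v)\,dv .$$

Since $\tau-\delta$ is good, the bracket is piecewise gamma-like. By Lemma 1(b), it agrees just before $\tau$ with a function that is holomorphic near $\tau$. With $x=\tau-t$, we have obtained (6).

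Each $y_{s,a}$ is nonnegative when $a$ is optimal and nonpositive when $\pi(s)$ is optimal. Both happen arbitrarily close to $\tau$. No component therefore has a constant strict sign just before $\tau$, which excludes the second alternative of Lemma 3. So $y$ and $g^\pi$ vanish just before $\tau$, and $\tau$ is good. Lemma 2 now forces $\tau=\Delta$. The claim about $V$ and $Q$ follows from Step 1. ∎

## 7 Consequences and Limits

Acting greedily on $\epsilon$-accurate values guarantees a loss of order $\epsilon$. Theorem 1 gives a better exponent and locates the mistakes.

**Corollary 1.** *Fix a problem with piecewise gamma-like densities. There are a finite set $Z\subset[0,\Delta]$ and constants $C,\kappa>0$ with the following properties. Suppose that $|\tilde Q-Q|\le\epsilon\le1$ on $[0,\Delta]$, and that a measurable policy is greedy for $\tilde Q$.*

1. *The policy chooses an optimal action whenever the time-to-deadline is more than $C\epsilon^\kappa$ away from $Z$.*
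2. *From any fixed starting state and time, it loses $O(\epsilon^{1+\kappa})$ in expected reward as $\epsilon\to0$.*

*Proof.* Each gap $V(s)-Q(s,a)$ is piecewise gamma-like. By Lemma 1(b) and compactness, a finite set $Z$ cuts $[0,\Delta]$ into intervals on which each gap is either identically zero or at least $c\operatorname{dist}(t,Z)^m$, for some $c,m>0$. A greedy action has gap at most $2\epsilon$. It can thus be suboptimal only within distance $(2\epsilon/c)^{1/m}$ of $Z$.

The loss is the expected sum of the gaps of the chosen actions. For small $\epsilon$, the first action is optimal. Put $\bar p=\sum_{s,a}p_{s,a}$. The elapsed times of the later decisions have intensity at most $\sum_{n\ge1}\bar p^{*n}$. This function is piecewise gamma-like, so its integral over any interval of length $\ell$ is $O(\ell^\beta)$ for some $\beta\in(0,1]$. The expected number of suboptimal decisions is therefore $O(\epsilon^{\beta/m})$. Take $\kappa=\beta/m$. ∎

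**Approximating the durations.** Corollary 1 applies to the first step of CPH. Suppose that each $F_{s,a}$ is replaced by a distribution function $\tilde F_{s,a}$ that is within $\epsilon\le1/4$ of it on $[0,\Delta]$. Suppressing indices,

$$Q-\tilde Q=r(F-\tilde F)+(p-\tilde p)*PV+\tilde p*P(V-\tilde V).$$

Since $V$ is nondecreasing, integration by parts bounds the first two terms by $\epsilon(\max r+\max V)$. It also gives $\int_0^\Delta e^{-\mu t}\tilde p\,dt\le1/4+\epsilon$, so the last term contracts by a factor of at least two in the weighted norm. Hence $|Q-\tilde Q|=O(\epsilon)$. However many breakpoints the approximation introduces, its wrong decisions concentrate near finitely many times.

**Analyticity on $(0,\infty)$ is not enough.** Consider two actions that both end the task, with densities proportional to

$$t^{-1/2}e^{-t}\qquad\text{and}\qquad\big(1+\tfrac12\cos\log t\big)\,t^{-1/2}e^{-t}.$$

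Let each reward equal the integral of the corresponding expression. The two values then differ by

$$\tfrac12\operatorname{Re}\frac{t^{1/2+i}}{1/2+i}+O(t^{3/2}),$$

which changes sign infinitely often. So the exponents in our definition cannot be allowed to be complex.

## 8 Conclusions

For piecewise gamma-like durations, an exactly optimal policy is a finite table, even with cycles and without phase-type approximation. For densities that are analytic on the closed planning interval, the size of the table is bounded independently of the rewards and transition probabilities. Three questions remain open. The bound in Theorem 2 comes from a compactness argument and is not explicit. We have not proved a uniform bound for non-integer shape parameters or for piecewise densities. Finally, we do not know whether Theorem 1 holds for lognormal durations.

## References

[Boyan and Littman, 2000] J. Boyan and M. Littman. Exact solutions to time-dependent MDPs. In *NIPS*, 2000.

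[Carleman, 1939] T. Carleman. Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes. *Ark. Mat. Astr. Fys.*, 26B, 1939.

[Fan *et al.*, 2005] Y. Fan, R. Kalaba, and J. Moore. Arriving on time. *J. Optim. Theory Appl.*, 127, 2005.

[Françoise and Yomdin, 1997] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146, 1997.

[Hartman and Wintner, 1953] P. Hartman and A. Wintner. On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.*, 75, 1953.

[Hironaka, 1973] H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*. Kinokuniya, 1973.

[Howard, 1960] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Huang and Guo, 2011] Y. Huang and X. Guo. Finite horizon semi-Markov decision processes with application to maintenance systems. *European J. Oper. Res.*, 212, 2011.

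[Li and Littman, 2005] L. Li and M. Littman. Lazy approximation for solving continuous finite-horizon MDPs. In *AAAI*, 2005.

[Majumdar *et al.*, 2020] R. Majumdar, M. Salamati, and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. In *ICALP*, 2020.

[Marecki *et al.*, 2007] J. Marecki, S. Koenig, and M. Tambe. A fast analytical algorithm for solving Markov decision processes with real-valued resources. In *IJCAI*, 2007.

[Miller, 1968] B. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM J. Control*, 6, 1968.

[Rabe and Schewe, 2011] M. Rabe and S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Informatica*, 48, 2011.

[Sawyer, 1984] E. Sawyer. Unique continuation for Schrödinger operators in dimension three or less. *Ann. Inst. Fourier*, 34, 1984.

[Seo, 2014] I. Seo. On unique continuation for Schrödinger operators of fractional and higher orders. *Math. Nachr.*, 287, 2014.

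[Shen, 2014] J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.*, 24, 2014.

[Sussmann, 1982] H. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations*, 43, 1982.

[van den Dries and Miller, 1996] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

## Appendix

We prove Theorem 2. Write $\|\cdot\|$ for the supremum of $|\cdot|$ over $[0,\delta]$.

The first lemma is a known type of Bernstein inequality [Françoise and Yomdin, 1997], and we include a short proof. It uses two facts about subanalytic sets [Hironaka, 1973; van den Dries and Miller, 1996]:

- Sets defined from analytic functions on compact semialgebraic sets by inequalities and quantifiers are subanalytic.
- Every point in the closure of a bounded subanalytic set is the value at $0$ of a real-analytic curve that lies in the set for small positive arguments.

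**Lemma 4.** *Let $\mathcal P$ be a compact polytope, and let the vector function $h(\xi,z)$ be holomorphic near $\mathcal P\times\{|z|\le4\delta\}$. There is a constant $D$ such that, for all $\xi\in\mathcal P$,*

$$\sup_{|z|\le4\delta}|h(\xi,z)|\le D\,\|h(\xi,\cdot)\| .\tag{10}$$

*Proof.* Consider the subanalytic set of pairs $(\xi,v)\in\mathcal P\times(0,1]$ with $\|h(\xi,\cdot)\|<v\sup_{|z|\le4\delta}|h(\xi,z)|$. If no $D$ exists, there is an analytic curve $(\xi(u),v(u))$ that lies in this set for small $u>0$ and has $v(0)=0$. The function $h(\xi(u),z)$ is not identically zero. It therefore equals $u^m\tilde h(u,z)$, with $\tilde h$ holomorphic and $\tilde h(0,\cdot)\not\equiv0$. Since $\|\tilde h(0,\cdot)\|>0$, the ratio of the two suprema has a positive limit as $u\to0$. This contradicts $v(u)\to0$. ∎

A *round* of a vector function is a closed interval of positive length in which every component has a zero.

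**Lemma 5.** *For each $D$ there is an $L$ with the following property. Let $k$ be holomorphic on $|z|\le5\delta$ with $|k|\le1/(2\delta)$. Let $h$ be holomorphic on $|z|\le4\delta$ with $|h|\le D\|h\|$. Suppose that $y=h+k*g$ on $[0,\delta]$, where $g$ is bounded and measurable and $|g|\le|y|$. If $y$ has $L$ rounds with disjoint interiors, then $y\equiv0$.*

*Proof.* Assume that $y\not\equiv0$.

**Stage 1: Approximate $y$ by a polynomial around any center.** For $c\in[0,\delta]$, put

$$h_c(z)=h(z)+\int_0^ck(z-u)g(u)\,du .$$

For all $t\in[0,\delta]$, on either side of $c$,

$$y(t)=h_c(t)+\int_c^tk(t-u)g(u)\,du.\tag{11}$$

We have $\|h\|\le\frac32\|y\|$ and $\|y\|\le2\|h_c\|$. On $|z|\le4\delta$, it follows that

$$|h_c|\le D\|h\|+\tfrac12\|y\|\le(3D+1)\|h_c\|.$$

Write $h_c(c+\delta x)=\sum_jb_jx^j$. Cauchy's estimates give $|b_j|\le(3D+1)3^{-j}\|h_c\|$. Choose $d\ge1$, depending only on $D$, such that $(3D+1)\sum_{j>d}3^{-j}\le1/2$. Put

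$$w(\rho)=\sum_{j\le d}|b_j|\rho^j .$$

Since $\|h_c\|\le\sum_j|b_j|$, we get $\sum_{j>d}|b_j|\le w(1)$, and $w$ is not identically zero. For $\rho=|x|\le1$, the terms of degree above $d$ contribute at most $\rho^{d+1}w(1)\le\rho\,w(\rho)$. In particular, $|h_c|\le2w(\rho)$ between $c$ and $c+\delta x$.

Equation (11) then gives $|y|\le4w(\rho)$ between these points, so its integral term is at most $2\rho\,w(\rho)$. Thus, whenever $c+\delta x\in[0,\delta]$,

$$\Big|y(c+\delta x)-\sum_{j\le d}b_jx^j\Big|\le3\rho\,w(\rho).\tag{12}$$

**Stage 2: Locate the rounds.** Call $\rho\in(0,1]$ *bad* if $\rho\ge1/8$, or if two nonzero terms of $w(\rho)$ have a ratio in $[1/(3d),3d]$. Put $\Lambda=9d^2$. The bad values are covered by fewer than $(d+1)^2$ intervals of the form $[\rho,\Lambda\rho]$.

On an interval without bad values, one fixed term $|b_j|\rho^j$ is at least $\frac34w(\rho)$. Choose a component in which $b_j$ attains its norm. By (12), that component of $y$ has absolute value at least $(\frac34-\frac14-\frac38)w(\rho)>0$. So every round that avoids $c$ contains a point $t$ for which $|t-c|/\delta$ is bad.

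**Stage 3: Choose the center.** Fix an integer $M>2\Lambda+1$, and let $L_0=1$ and $L_{m+1}=ML_m+2$. We claim that, among any $L_m$ rounds with disjoint interiors, we can find rounds $J_1,\dots,J_m$ and a point $c$ in the convex hull of the $L_m$ rounds such that:

- no $J_i$ contains $c$;
- every point of $J_i$ is more than $\Lambda$ times as far from $c$ as every point of $J_{i+1}$.

For the induction step, set aside the first and last rounds, and let $\ell$ be the distance between them. Split the others into $M$ consecutive groups of $L_m$ rounds. The hull of some group has length at most $\ell/M$. Its distance from one of the two outer rounds is then at least $(M-1)\ell/(2M)>\Lambda\ell/M$. Take that outer round as $J_1$, and apply the induction hypothesis within the group. This proves the claim.

Take $m=(d+1)^2$. By Stage 2, each $J_i$ contains a point at a bad distance from $c$. But one interval $[\rho,\Lambda\rho]$ can serve at most one $J_i$, and there are fewer than $m$ such intervals. So $y$ cannot have $L=L_m$ rounds with disjoint interiors. ∎

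*Proof of Theorem 2.* Scaling the rewards does not change the optimal policies. We may therefore assume that $\theta=(P,r)$ lies in the compact polytope $\Theta$ on which $0\le r\le1$.

Let the densities be holomorphic and bounded on the convex set $U=\{z:\operatorname{dist}(z,[0,\Delta])<\eta\}$. By (4), $Q^\pi$ and $W_\pi$ are holomorphic in $\theta$ and $z\in U$, and bounded for $\theta\in\Theta$. Fix $\delta$ with $5\delta<\eta$, so small that every matrix formed from differences of rows of any $W_\pi$ has norm at most $1/(2\delta)$ on $U$.

For a given problem, put $t_0=0$. Let $t_{j+1}\le\Delta$ be the largest time such that a single rule $\pi_j$ is optimal on $[t_j,t_{j+1}]$. By Theorem 1, these times increase strictly and reach $\Delta$ after finitely many steps.

Suppose that the number of steps is unbounded over $\Theta$. A diagonal argument yields a sequence of problems along which the number of steps tends to infinity, each $\pi_j$ is eventually constant, and each $t_j$ converges to a limit $t_j^\infty$. From now on, $\pi_j$ denotes the eventual rule. Let $A_0(s)$ be the set of actions that occur infinitely often among the $\pi_j(s)$. Choose an index $i$ such that

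$$\sup_jt_j^\infty-t_i^\infty<\delta\qquad\text{and}\qquad\pi_j(s)\in A_0(s)\ \text{ for all } j\ge i\text{ and all }s.$$

Put $\pi=\pi_i$ and define $y$ by (9).

We first show that the past before $t_i$ enters through a fixed analytic family. By (5), $Q$ agrees on $[t_j,t_{j+1}]$ with the recursively defined function

$$Q^{(j)}(t)=Q^{\pi_j}(t)+\sum_{l<j}\int_{t_l}^{t_{l+1}}W_{\pi_j}(t-u)\,(E_{\pi_l}-E_{\pi_j})\,Q^{(l)}(u)\,du .$$

This recursion makes sense for all $\theta\in\Theta$ and $0\le t_1\le\dots\le t_j\le\Delta$, whether or not the rules are optimal. Substitute $u=t_l+v(t_{l+1}-t_l)$ with $v\in[0,1]$. By induction on $j$, the function $Q^{(j)}$ is jointly holomorphic in $(\theta,t_1,\dots,t_j,t)$ near all such points with $\operatorname{dist}(t,[t_j,\Delta])<\eta$.

Let $h(z)$ be the vector of row differences (9) of $Q^{(i)}(t_i+z)$. Lemma 4 applies with $\xi=(\theta,t_1,\dots,t_i)$ and gives a constant $D$ that is the same for every problem in the sequence. Let $L\ge2$ be the number that Lemma 5 provides for this $D$.

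Choose indices $i=j_0<j_1<\dots<j_L$ such that, in each block $j_l\le j<j_{l+1}$ and each state $s$, the rules $\pi_j$ use every action of $A_0(s)$. Take a problem so far along the sequence that it has the rules $\pi_0,\dots,\pi_{j_L}$ and satisfies $t_{j_L}-t_i<\delta$. On $[t_i,t_{j_L}]$ we have $|g^\pi|\le|y|$. Moreover, (3) gives

$$y(t_i+z)=h(z)+\int_0^zk(z-u)\,g^\pi(t_i+u)\,du,$$

where $k$ consists of differences of rows of $W_\pi$. Replace $g^\pi$ by zero after $t_{j_L}$, and use this formula to define $y(t_i+z)$ for the remaining $z\le\delta$. The hypotheses of Lemma 5 now hold.

On each interval $[t_{j_l},t_{j_{l+1}}]$, every component of $y$ takes a nonnegative and a nonpositive value. These $L$ intervals are therefore rounds, and Lemma 5 gives $y\equiv0$. But then $\pi_i$ is optimal on all of $[t_i,t_{j_L}]$, which contradicts the maximality of $t_{i+1}$. ∎
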